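# From Calls to Tokens: Asymptotically Instance-Optimal Exact Locking in LLM Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact locking ends a $B$-call plurality vote once the finished calls determine its output. It can skip at most half of the calls. Reasoning traces, however, are paid for in tokens, vary in length, and can be paused. We give one scheduler that always returns the full-budget output and is asymptotically token-optimal without knowing the response law. The scheduler and its competitors observe token counts, finished answers and, optionally, a monitor of partial traces with a fixed finite number of possible signal histories. For iid calls, its cost is stochastically at most $1+o(1)$ times that of any exact scheduler that knows the law, up to probability $o(1)$. This holds uniformly over all laws whose modal probability is bounded below, with no condition on the lengths or on their dependence on the answers. Tied modes are allowed without a monitor; with one, a modal margin of $2B^{-1/26}$ suffices. For arbitrary responses in random order, under a corresponding margin condition, we obtain a ratio close to one against competitors that must lock with polylogarithmically many spare votes, and we show that logarithmically many are necessary. For a fixed law with a unique mode, the optimal cost per budgeted call converges to the value of a linear program, and the token saving can be arbitrarily close to 100%.

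## 1 Introduction

Self-consistency samples $B$ responses from a language model and returns the most frequent answer (Wang et al., 2023). Li and Li (2026) study when this vote is *locked*, meaning that no outcome of the remaining calls can change it. For iid calls run one after another, they show that locking takes about $B/(1+m)$ calls, where $m$ is the gap between the two largest answer probabilities. No exact rule skips more than half of the calls. In their experiments with reasoning models, the token saving is smaller than the call saving.

A scheduler that pauses calls can do much better. For example, suppose that 55% of responses give one answer after 1,000 tokens and 45% give a rival after 3,000. Sequential locking saves 9% of the tokens. Pausing every call at 1,000 tokens saves 52% and certifies the same output. But the right pause point depends on the question. On another question the short responses may favor the loser, or the decisive votes may lie far out in the tail. This raises the following question:

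> *How few tokens suffice to reproduce the full vote exactly, and can a scheduler reach that minimum without knowing how lengths and answers are distributed?*

There are two reasons to doubt that it can. First, learning the lengths is expensive, since observing one long trace may cost more than the whole optimal schedule. Even for finishing a single run of a randomized algorithm, an unknown running-time law costs a logarithmic factor (Luby et al., 1993). Second, the optimal cost is unstable. If the short traces fall one vote short of a certificate, the cost can jump by an arbitrary factor, so an accurate estimate of the law need not give a good schedule.

We show that the price of not knowing the law nevertheless vanishes. Our scheduler uses a small pilot to describe all affordable schedules that might lock the vote. If all of them need some piece of work, it does that work and replaces an estimate by an exact count. Otherwise, an average of these schedules can be enlarged slightly, which absorbs the estimation error. This argument gives up a few votes. For iid calls, we then show that those votes are free.

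The contributions are as follows. All comparisons are among schedulers that use the same monitor.

- **Optimality on arbitrary responses.** In random order, the scheduler is with high probability within $1+O(\varepsilon)$ of an offline benchmark with polylogarithmically many spare votes (Theorem 3.1). Lengths are unrestricted. A lead of $\varepsilon B$ is assumed only when a monitor is used. Order $\log B$ spare votes are necessary (Proposition 3.2).
- **Uniform optimality for iid calls.** With the modal probability bounded below, and a small margin when a monitor is used, the ratio is $1+o(1)$ in distribution with no spare votes (Theorem 4.1). The law may depend on $B$ and need not have any moments.
- **A token lock-time law.** For a fixed law with a unique mode, we identify the limiting optimal cost (Theorem 4.2). The law $1/(1+m)$ is the case of unit lengths and no monitor.

## 2 A Token-Level Theory of Exact Locking

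### 2.1 Calls, Monitors, and Schedulers

A call generates one token at a time. Before each token, the scheduler sees the call's *node*, which consists of its token count and the signals that a fixed monitor has emitted so far. The nodes form a rooted forest. We assume that this forest is a union of at most $J$ *rays*, that is, infinite paths from a root. Without a monitor, $J=1$. Observing which of $R$ generators was used, and a $q$-valued confidence score at each of $k$ fixed checkpoints, gives $J=Rq^k$.

A *response* is a finite path from a root together with an answer $Y\in\mathcal U\cup\{\bot\}$. Its length $L$ is the number of nodes on the path. The universe $\mathcal U$ is finite or countable, $|\mathcal U|\ge2$, and $\bot$ is an abstention. The $B\ge3$ responses are fixed in advance, for example by their seeds, but hidden.

A *scheduler* repeatedly advances an unfinished call at the cost of one token. This reveals the call's next node or, at its last node, its answer. Pausing and monitoring are free. A scheduler $\pi$ is *exact* if, on every list of responses, it returns the plurality output of all $B$ calls under a fixed tie priority. Its total cost is $T_\pi$. A competitor may be designed for the true law, but it must still be exact on every list.

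### 2.2 Gains and Spare Votes

For answers $w\ne a$ and a set $F$ of finished calls, define the *gains*

$$
g_{w,a}(y)=1+\mathbf 1\{y=w\}-\mathbf 1\{y=a\}\in[0,2],\qquad G_{w,a}(F)=\sum_{i\in F}g_{w,a}(Y_i).
$$

The number of *spare votes* of $F$ is $\max_w\min_{a\ne w}G_{w,a}(F)-B$. It equals the leader's lead minus the number of unfinished calls. The vote is locked if this number is positive, and it is not locked if this number is negative. At zero, the tie priority decides. This restates the certificate of Li and Li (2026).

### 2.3 Plans and the Offline Benchmark

A *plan* assigns a width $x_u\in[0,B]$ to each node $u$, nonincreasing from parent to child. Running the plan advances call $i$ at node $u$ whenever its path contains $u$ and $i\le x_u$.

Let $A_u(\ell)$ count the calls $i\le\ell$ whose paths contain $u$. Let $G^{w,a}_u(\ell)$ be the total gain of the calls $i\le\ell$ that end at $u$. The plan has cost $\sum_uA_u(x_u)$ and gains $\sum_uG^{w,a}_u(x_u)$.

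Let $\mathrm{OPT}_s$ be the least cost of a plan whose finished set has at least $s$ spare votes, chosen with full knowledge of the ordered list. If there is no such plan, put $\mathrm{OPT}_s=\sum_iL_i$.

**Proposition 2.1 (Plans bound all schedulers).** *Place a list in uniformly random order. Let $\pi$ be a scheduler, possibly randomized and told the unordered list, that stops only with at least $s$ spare votes or with every call finished. Then $\Pr(T_\pi\le c)\le\Pr(\mathrm{OPT}_s\le c)$ for every $c$.*

With $s=0$, this covers every exact scheduler. It applies to iid calls by conditioning on the unordered list. All proofs appear in Appendix B.

## 3 Scheduling without the Response Law

### 3.1 The Scheduler

Fix $\varepsilon\in(0,1/100]$. With $H_B=\sum_{i\le B}1/i$ and a sufficiently large universal constant $C_0$, set

$$
\xi=\frac{\varepsilon^3}{20J},\qquad h=\left\lceil\frac{C_0J\log^2B}{\xi^2}\right\rceil,\qquad \rho=\frac{JH_B}{\varepsilon^2},\qquad \sigma=\frac{4J\rho h}{\xi}.
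\tag{1}
$$

Thus $\sigma=O(J^6\varepsilon^{-11}\log^3B)$. *Pruning* a plan means setting $x_u=0$ wherever $A_u(x_u)<h$. This can be done while running the plan, because $A_u(x_u)$ is known once the parent of $u$ has been run.

**State.** The scheduler maintains an ancestor-closed set $D$ of *saturated* nodes, at which every passing call has been advanced. Initially $D$ is empty. A *frontier* node is a node outside $D$ that is the first such node on the path of some call. There are at most $J$ of them. For $u\notin D$, let $d(u)$ count the nodes outside $D$ on the path to $u$, including $u$.

Let $F_D$ be the set of calls that end in $D$, and put

$$
S=B+\sum_{u\in D}A_u(B),\qquad Z=\frac S\varepsilon,\qquad
b_{w,a}=\begin{cases}B+\sigma-G_{w,a}(F_D)&\text{if }G_{w,a}(F_D)\le B,\\0&\text{otherwise.}\end{cases}
$$

Here $Z$ limits the cost of the plans under consideration, and $b_{w,a}$ is the remaining *demand* of $w$ against $a$. Every positive demand is at least $\sigma$.

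**One round.** The scheduler repeats the following steps. It reuses tokens already generated, and it stops the moment the vote locks.

1. **Pilot.** Visit the nodes outside $D$, parents first. Let $n_u$ be the largest integer that is at most the parent's pilot width and satisfies $A_u(n_u)\le 2Z/(\rho\,d(u))$. When $d(u)=1$, use $B$ for the parent's width. If $A_u(n_u)<h$, reset $n_u=0$. Advance the calls $i\le n_u$ at $u$.

2. **Estimate.** A plan $x$ on the nodes outside $D$ is *plausible for $w$* if $x_u\le\rho n_u$ for all $u$ and
$$
\hat c(x):=\sum_u\frac{x_u}{n_u}A_u(n_u)\le Z,\qquad \sum_u\frac{x_u}{n_u}G_u^{w,a}(n_u)\ge(1-3\xi)\,b_{w,a}\quad\forall a\ne w.
$$
Terms with $x_u=0$ are omitted. A frontier node $u$ is *forced for $w$* if every such plan has $x_u\ge(1-\varepsilon)B$.

3. **Commit.** Suppose that some $w$ has a plausible plan but no forced node. For each frontier node $u$, choose a plausible plan with $x_u<(1-\varepsilon)B$, and let $\bar x$ be the average of these plans. Let $\hat x$ be a plausible plan minimizing $\hat c$. Run, with pruning,
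$$
y=(1+20\xi)\big[(1-\varepsilon^2)\hat x+\varepsilon^2\bar x\big].
$$
If the vote is still unlocked, finish all calls.

4. **Saturate.** Otherwise, choose a $w$ with a plausible plan and saturate one of its forced nodes. If no answer has a plausible plan, saturate any frontier node.

The vector $y$ is a valid plan: at each frontier node, $\bar x_u\le(1-\varepsilon/J)B$, so the bracket is at most $(1-20\xi)B$. All unseen answers give the same constraints, so each round needs only finitely many linear programs. The scheduler is exact by construction. We write $T_\varepsilon$ for its cost.

### 3.2 Optimality on Arbitrary Responses

**Theorem 3.1 (Instance optimality with spare votes).** *Place any list of $B$ responses in uniformly random order. If $J>1$, assume that the full-budget winner leads by at least $\varepsilon B$ votes. With probability at least $1-B^{-2}$,*

$$
T_\varepsilon\le(1+20\varepsilon)\,\mathrm{OPT}_s,\qquad s=2\sigma=O(J^6\varepsilon^{-11}\log^3B).
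$$

The scheduler can supply the random order itself, so no sampling assumption is needed. No term depends on the lengths. The proof charges each forced node to the resulting decrease in the optimal remaining cost. The pilots are nested, so only the last one has to be paid for separately.

The spare votes cannot be removed in this setting.

**Proposition 3.2 (Spare votes are necessary).** *Let $J=1$, let $B$ be odd, and let $0\le s\le B-3$ be an integer. For every exact scheduler $\pi$ that is not told the list, there is a unanimous list on which, in random order and with probability at least $1/2$,*

$$
T_\pi\ge\frac{\log(B/(s+3))}{32(s+3)}\,\mathrm{OPT}_s.
$$

*Remark 3.3 (Other selectors).* For $J=1$, the proof of Theorem 3.1 uses only three properties of plurality. Gains lie in $[0,2]$, polynomially many gain functions are distinct on a list, and an output is determined once all its gains exceed $B$. The theorem therefore also covers votes with response-dependent weights in $[0,1]$, taking one plus the score difference as the gain. It covers Borda fusion of $d$ items as well, with one such gain per adjacent pair of the output ranking, scores scaled to $[0,1]$, and $\log(Bd)$ in place of $\log B$.

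## 4 Optimal Token Cost under iid Calls

### 4.1 Uniform Optimality

Let the responses be iid with law $P$, and write $p_y=P(Y=y)$. Let $m$ be the difference between the two largest of these probabilities over $y\in\mathcal U$.

**Theorem 4.1 (Uniform optimality).** *Suppose that $\max_{y\in\mathcal U}p_y\ge\beta>0$. If $J>1$, suppose also that $m\ge2\varepsilon$. For every exact scheduler $\pi$, including one designed for $P$, and every $c>0$,*

$$
\Pr\big(T_\varepsilon>(1+25\varepsilon)c\big)\le\Pr(T_\pi>c)+\frac{CJ^8\log^3B}{\beta^{3/2}\varepsilon^{12}\sqrt B},
\tag{2}
$$

*where $C$ is universal. For fixed $J$ and $\beta$ and large $B$, the choice $\varepsilon=B^{-1/26}$ gives ratio $1+O(B^{-1/26})$ and additive error $O(B^{-1/26}\log^3B)$, uniformly over all such laws.*

To remove the spare votes, the proof replaces a few responses by short votes for the winner. This creates spare votes at almost no cost, and the modified list is statistically close to an iid one.

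### 4.2 How Much Can Exact Locking Save?

Suppose that $P$ has a unique modal answer $w$. Consider a randomized rule for abandoning a single call. Let $z_u\in[0,1]$ be the probability that the rule generates the token at $u$, given that the call's path contains $u$. Such rules correspond to vectors $z$ that are nonincreasing along paths. Define

$$
c^\star(P)=\inf_z\Big\{\sum_uz_u\,P(\text{path contains }u)\;:\;\sum_uz_u\,\mathbb E\big[g_{w,a}(Y)\mathbf 1\{\text{path ends at }u\}\big]\ge1\ \ \forall a\ne w\Big\}.
\tag{3}
$$

**Theorem 4.2 (Token lock-time law).** *Fix $J$ and an iid law $P$ with a unique modal answer. Then $c^\star(P)<\infty$, even if $\mathbb EL=\infty$. As $B\to\infty$:*

*(i) with $\varepsilon=B^{-1/26}$, $T_\varepsilon/B\to c^\star(P)$ in probability;*

*(ii) every sequence of exact schedulers satisfies $\Pr(T_\pi/B\le c^\star(P)-\delta)\to0$ for each $\delta>0$.*

Sequential locking corresponds to the constant vector $z_u=1/(1+m)$ and costs $\mathbb EL/(1+m)$ per budgeted call. The other common strategy advances all calls in lockstep and cancels them when the vote locks. Both can be far from optimal on the same law.

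For example, let $J=1$, let all answers agree, and fix $k\ge5$. Let $L$ equal $1$, $k$ and $k^2$ with probabilities $\frac12-\frac1k$, $\frac14+\frac1k$ and $\frac14$. Allowing $k$ tokens with probability $4/k$, and one token otherwise, is feasible in (3). Hence $c^\star(P)\le5$. Per budgeted call, lockstep costs at least $(k-1)/2$ in the limit, sequential locking at least $k^2/8$, and the full vote at least $k^2/4$.

## 5 Conclusion

The one-half ceiling on exact locking concerns finished calls and does not bound token savings. Under the conditions of Theorem 4.1, a single scheduler asymptotically matches every exact scheduler that knows the response law, however the lengths are distributed.

The output is exact at every budget, but the cost guarantees are asymptotic and our constants give no useful bound at budgets such as 16. We do not treat latency, the memory held by paused calls, or unrestricted reading of partial traces. It remains open whether the margin condition can be removed for $J>1$, and where between $\log B$ and $\log^3B$ the necessary number of spare votes lies.

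## References

- P. Aggarwal, A. Madaan, Y. Yang and Mausam. Let's sample step by step: Adaptive-consistency for efficient reasoning and coding with LLMs. *EMNLP*, 2023.
- S. Agrawal, Z. Wang and Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 62, 2014.
- D. W. Alling. Early decision in the Wilcoxon two-sample test. *JASA*, 58, 1963.
- S. Ashur and S. Har-Peled. Quickly avoiding a random catastrophe. arXiv:2503.04633, 2025.
- R. E. Bechhofer and R. V. Kulkarni. Closed sequential procedures for selecting the multinomial events which have the largest probabilities. *Communications in Statistics: Theory and Methods*, 13, 1984.
- S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, 47, 2019.
- N. R. Devanur and T. P. Hayes. The adwords problem: Online keyword matching with budgeted bidders under random permutations. *EC*, 2009.
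- Y. Fu, X. Wang, Y. Tian and J. Zhao. Deep think with confidence. arXiv:2508.15260, 2025.
- L. Hellerstein, N. Liu and K. Schewior. Quickly determining who won an election. *ITCS*, 2024.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.
- S. Li and J. Li. From discovery to decision: Finite-budget recoverability in LLM voting. arXiv:2610.01014, 2026.
- M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47, 1993.
- V. Rozhoň. Test or run? Scheduling jobs of unknown length. arXiv:2608.30911, 2026.
- N. Shah and Z. Yu. The art of calling the winner by asking just enough questions: Competitive preference elicitation with next-best queries. arXiv:2608.29087, 2026.
- X. Wang et al. Self-consistency improves chain of thought reasoning in language models. *ICLR*, 2023.

## Appendix A Related Work

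**Exact locking and vote elicitation.** Stopping once a fixed-sample decision is determined is classical curtailment (Alling, 1963; Bechhofer and Kulkarni, 1984). The closest work is that of Li and Li (2026), from which we take the voting model and the certificate. Hellerstein et al. (2024) give constant-factor approximations for inspecting independent votes whose laws and costs are known. Shah and Yu (2026) study competitive elicitation of a necessary winner. In our model, costs are hidden, may depend on the votes, and are learned only by paying them.

**Unknown running times and sampled linear programs.** Luby et al. (1993) established the logarithmic price of an unknown law for finishing one run, and Ashur and Har-Peled (2025) treat pausing and resuming. Our pilot uses the idea from this literature of spreading effort equally over length scales, and Proposition 3.2 adapts the corresponding lower-bound argument. Estimating a linear program from a random prefix follows Devanur and Hayes (2009) and Agrawal et al. (2014), where the coefficients of each arriving item are observed directly. For a different scheduling problem, Rozhoň (2026) also compares against an algorithm that is told the unordered input. We know of no earlier exact voting scheduler whose ratio tends to one uniformly over unrestricted length distributions. The replacement step in Lemma B.4 is a perturbation argument for anti-concentration in the spirit of Chatterjee (2019).

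**Statistical stopping and trace pruning.** Adaptive consistency (Aggarwal et al., 2023) and confidence-based pruning (Fu et al., 2025) can save more than an exact rule, but they may change the output. Our scheduler uses estimates and monitor signals only to order the work, so a misleading signal can affect its cost but never its answer.

## Appendix B Proofs

Throughout, $C$ denotes a universal constant. We may assume $J\le B$, since Theorems 3.1 and 4.1 are otherwise trivial.

We use Theorem 4 of Hoeffding (1963): the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. In particular, the Hoeffding and Bernstein inequalities hold without replacement.

### B.1 Reduction to Plans

*Proof of Proposition 2.1.* Simulate $\pi$ while maintaining a bijection between its labels and the actual calls. When $\pi$ requests a call waiting at $u$, swap that call's label with the label of the lowest-indexed call waiting at $u$, and advance the latter.

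Given the observations, the assignment of responses to labels is uniform among the consistent assignments. The two swapped calls have identical observations, so the swap preserves this conditional law. The simulation therefore has the same law of cost and finished answers as $\pi$.

In the simulation, the calls whose paths contain $u$ are advanced there in index order. Indeed, suppose that $i$ is advanced at $u$ and that the path of some $j<i$ contains $u$. By induction on depth, $j$ has already reached $u$, so the selection rule has already advanced it there.

Let $x_u$ be the largest index advanced at $u$, or zero if there is none. Then $x$ is a plan that generates exactly the simulated tokens. Its cost is at least $\mathrm{OPT}_s$. ∎

### B.2 Sampling Estimates and the Nominal Program

Put $\alpha_u=A_u(B)/B$ and $\gamma^{w,a}_u=G^{w,a}_u(B)/B$. The *nominal* cost and gains of a plan are

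$$
\bar c(x)=\sum_u\alpha_ux_u,\qquad \bar G_{w,a}(x)=\sum_u\gamma^{w,a}_ux_u.
$$

They are linear in $x$ and do not depend on the order of the list. Let $V_s$ be the least nominal cost of a plan that, for some $w$, has $\bar G_{w,a}(x)\ge B+s$ for all $a\ne w$. Put $V_s=\infty$ if there is none. We drop $w,a$ from the notation when they are fixed.

**Lemma B.1 (Sampling).** *With probability at least $1-B^{-2}$ over the order, the following statements hold simultaneously.*

*(i) For all $u$ and $\ell\in[0,B]$, if $\max\{A_u(\ell),\alpha_u\ell\}\ge h$, then $|A_u(\ell)-\alpha_u\ell|\le\xi\alpha_u\ell$.*

*(ii) Let $x$ and $n$ be plans on the complement of any ancestor-closed set. Suppose that $x\le rn$ for some $r\ge1$, and that $n_u\ge1$ whenever $x_u\ge1$. Then, for every gain function,*

$$
\Big|\sum_u\frac{x_u}{n_u}G_u(n_u)-\bar G(x)\Big|\le\xi\bar G(x)+rh.
$$

*Proof.* For a segment $I$ of a ray, write $G_I=\sum_{u\in I}G_u$ and $\gamma_I=\sum_{u\in I}\gamma_u$. On a fixed list, each ray yields at most $(B+1)^2$ distinct sets of calls ending in a segment. It yields at most $B+1$ distinct sets of calls passing through a node. At most $(B+1)^2$ gain functions are distinct on the list.

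A sample sum of values in $[0,2]$ with mean $\mu$ deviates from $\mu$ by more than $\xi\mu/4+\Delta$ with probability at most $2e^{-\xi\Delta/C}$, by Bernstein's inequality. Take $\Delta=C'\xi^{-1}\log B$ with $C'$ large. A union bound gives, with the stated probability,

$$
|G_I(\ell)-\gamma_I\ell|\le\tfrac\xi4\gamma_I\ell+\Delta,\qquad |A_u(\ell)-\alpha_u\ell|\le\tfrac\xi4\alpha_u\ell+\Delta
\tag{4}
$$

for all gains and all $I,u,\ell$. Rounding a real $\ell$ changes the error by at most 2, which we absorb in $\Delta$.

For large $C_0$ we have $\Delta\le\xi h/8$. The hypothesis of (i) then implies $\alpha_u\ell\ge h/2$, and (i) follows from (4).

For (ii), the nodes with $x_u<1$ contribute at most 2 to $\bar G(x)$. They contribute at most $2H_B$ to the other sum, since call $i$ is counted only if $n_u\ge i$.

Split the remaining nodes into at most $J$ disjoint paths. Split these into $O(J\xi^{-1}\log B)$ segments on which $x$ and $n$ each vary by a factor of at most $1+\xi/4$. On such a segment $I$, with extreme values $x_\pm$ and $n_\pm$,

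$$
\frac{x_-}{n_+}G_I(n_-)\le\sum_{u\in I}\frac{x_u}{n_u}G_u(n_u)\le\frac{x_+}{n_-}G_I(n_+).
$$

By (4), the middle term differs from $\sum_{u\in I}\gamma_ux_u$ by at most $\xi\sum_{u\in I}\gamma_ux_u+2r\Delta$. Summing over segments proves (ii) for large $C_0$. ∎

Call the event of Lemma B.1 $\mathcal E$. With $n=x$ and $r=1$, part (ii) compares actual and nominal gains.

**Two pruning bounds.** Both $A_u(x_u)$ and $\alpha_ux_u$ are nonincreasing along paths. The nodes at which one of them first falls below a threshold lie on distinct rays, so there are at most $J$ of them. Every call that ends in the removed region passes through one of these nodes. Hence:

- **(P1)** Pruning lowers each actual gain by at most $2Jh$.
- **(P2)** Setting $x_u=0$ wherever $\alpha_ux_u<\tau$ lowers each nominal gain by at most $2J\tau$.

**Lemma B.2.** *On $\mathcal E$, if a plan of cost $c$ has at least $s$ spare votes, then $V_{s-\sigma}\le(1+\varepsilon)c$.*

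*Proof.* Let $n$ be the pruned plan, and put $x=\min\{B,(1+\xi)n\}$. By Lemma B.1(i), $\bar c(x)\le\frac{1+\xi}{1-\xi}c\le(1+\varepsilon)c$.

The set $\{u:x_u=B\}$ is ancestor-closed. On it, the nominal gain of $x$ is the full gain of the calls ending there, so it is at least the actual gain of $n$. On the complement, Lemma B.1(ii) shows that the nominal gain of $x$ is at least the actual gain of $n$ minus $h$. Together with (P1), the total loss is at most $3Jh\le\sigma$. ∎

### B.3 Cost of the Scheduler

**Proposition B.3.** *Suppose that $J=1$ or that the full-budget winner leads by at least $\varepsilon B$. On $\mathcal E$, $T_\varepsilon\le(1+16\varepsilon)V_\sigma$.*

*Proof.* Assume $V_\sigma<\infty$. Then the list has a strict winner $w^\star$, and no other answer can attain $V_\sigma$.

Let $R=R(D)$ be the least nominal cost of a plan outside $D$ whose nominal gains meet all demands $b_{w^\star,a}$. Put $R_0=R(\varnothing)=V_\sigma$. Since $\gamma_u\le2\alpha_u$, we have $B\le2R_0$.

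Saturating a frontier node $u$ either lowers a positive demand by $B\gamma_u$ or sets it to zero. An optimal plan $x^\star$ therefore remains feasible after its coordinate $u$ is deleted, and

$$
R(D)-R(D\cup\{u\})\ge\alpha_ux^\star_u\ge0.
\tag{5}
$$

*Step 1: the pilot covers an affordable optimum.* Suppose that $(1+\xi)R\le Z$. Obtain $x^\circ$ from $x^\star$ by zeroing the nodes with $\alpha_ux^\star_u<2\rho h$. By (P2), each nominal gain falls by at most $4J\rho h=\xi\sigma$. Thus $\bar G(x^\circ)\ge(1-\xi)b$ for every demand $b$ of $w^\star$.

Put $\ell_u=\lceil x^\circ_u/\rho\rceil$. On the support of $x^\circ$ we have $\alpha_u\ell_u\ge2h$ and $\ell_u\le(1+\xi)x^\circ_u/\rho$. Lemma B.1(i) gives $A_u(\ell_u)\ge h$ there, and

$$
\sum_uA_u(\ell_u)\le(1+\xi)^2R/\rho\le2Z/\rho.
$$

Since $A_u(\ell_u)$ is nonincreasing along paths, it is at most $2Z/(\rho\,d(u))$. Induction from the frontier now gives $n_u\ge\ell_u$, so $x^\circ\le\rho n$.

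By Lemma B.1, $\hat c(x^\circ)\le(1+\xi)R\le Z$. For each positive demand $b$, the estimated gain is at least $(1-\xi)^2b-\rho h\ge(1-3\xi)b$. Hence $x^\circ$ is plausible for $w^\star$.

*Step 2: plausible plans are nearly feasible.* Let $x$ be plausible for any answer $w$. Lemma B.1 and the bound $\rho h\le\xi\sigma/4$ give

$$
\bar c(x)\le\frac{\hat c(x)}{1-\xi},\qquad \bar G_{w,a}(x)\ge(1-5\xi)\,b_{w,a}.
\tag{6}
$$

A nominal gain is at most the total gain of the calls ending outside $D$. On the full list, therefore, $G_{w,a}\ge(1-5\xi)B$ for all $a$. Thus $w$ trails no answer by more than $5\xi B<\varepsilon B$. Under the lead assumption, only $w^\star$ can have plausible plans.

*Step 3: committing is cheap.* Suppose that the scheduler commits with answer $w$. By (6),

$$
\bar G_{w,a}(y)\ge(1+20\xi)(1-5\xi)\,b_{w,a}\ge(1+10\xi)\,b_{w,a}.
$$

By Lemma B.1(ii) and (P1), the pruned run has actual gain at least $(1-\xi)(1+10\xi)b-3Jh\ge b$ for every positive demand $b$. Zero demands belong to gains that already exceed $B$. So the run locks the vote, and $w=w^\star$.

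We also have $\hat c(\hat x)\le(1+\xi)R$. This follows from Step 1 if $(1+\xi)R\le Z$, and from $\hat c(\hat x)\le Z$ otherwise. Every node of the pruned run satisfies the hypothesis of Lemma B.1(i). Its cost is therefore at most

$$
\frac{(1+\xi)(1+20\xi)}{1-\xi}\big[(1+\xi)R+\varepsilon^2Z\big]\le(1+\varepsilon)(R+\varepsilon S).
\tag{7}
$$

*Step 4: saturating is cheap.* As $D$ grows, $R$ does not increase and $Z$ increases. The saturations made while $(1+\xi)R>Z$ thus come first. Each saturation costs at most $B$, so their total cost is at most the value of $S$ before the last of them. That value is $\varepsilon Z\le2\varepsilon R_0$.

At any later saturation, $w^\star$ has a plausible plan by Step 1. It also has a forced node, since the scheduler did not commit. The chosen node $u$ is forced for $w^\star$: if $J=1$, it is the only frontier node, and otherwise Step 2 applies. Hence $x^\star_u\ge x^\circ_u\ge(1-\varepsilon)B$. By (5), the cost $B\alpha_u$ is at most $1/(1-\varepsilon)$ times the decrease in $R$.

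Count a saturation interrupted by locking as complete, and let $R_{\rm f}$ be the final value of $R$. All tokens at nodes of the final set $D$, including pilot tokens, number at most

$$
2\varepsilon R_0+\frac{R_0-R_{\rm f}}{1-\varepsilon}.
\tag{8}
$$

In particular, $S\le4R_0$ throughout.

*Step 5: the pilots are nested.* Consider a node $u$ outside the final set $D$. Each pilot advances an initial segment of the calls passing through $u$, and the limit $2Z/(\rho\,d(u))$ only increases over time. All pilots together thus advance at most $\min\{B,\lfloor M/d(u)\rfloor\}$ calls at $u$, where $M=2Z/\rho$ and $d(u)$ take their final values. Along one ray,

$$
\sum_{d\ge1}\min\{B,\lfloor M/d\rfloor\}=\sum_{j=1}^B\lfloor M/j\rfloor\le MH_B.
$$

Over all rays, this is at most $2JH_BZ/\rho=2\varepsilon S\le8\varepsilon R_0$. Adding (7) and (8) gives $T_\varepsilon\le(1+16\varepsilon)R_0$. ∎

*Proof of Theorem 3.1.* If no plan has $2\sigma$ spare votes, then $\mathrm{OPT}_{2\sigma}=\sum_iL_i\ge T_\varepsilon$. Otherwise, Lemma B.2 and Proposition B.3 give $T_\varepsilon\le(1+16\varepsilon)(1+\varepsilon)\,\mathrm{OPT}_{2\sigma}$ on $\mathcal E$. ∎

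### B.4 Necessity of Spare Votes

*Proof of Proposition 3.2.* Write $B=2N-1$ and $q=1+\lceil s/2\rceil$. For $q\le k\le N$, let list $k$ be unanimous, with $N-1$ short calls of length 1, $k$ medium calls of length $k+1$, and $N-k$ calls of length $B^3$.

Give every call one token. Then advance the unfinished calls in order, each through token $k+1$, until $q$ of them finish. This is a plan with $2q-1\ge s$ spare votes. Its expected cost is $B+kq(N+1)/(k+1)\le4qN$. By Markov's inequality, $\mathrm{OPT}_s\le16qN$ with probability at least $3/4$.

An exact scheduler must finish a call that is not short. Put $H=\sum_{k=q}^N1/k$ and $M=\lfloor NH/4\rfloor<B^3$. Fix the scheduler's randomness and the positions of the short calls. Run it for $M$ tokens with every other length equal to $B^3$, and let $d_1,\dots,d_N$ be the numbers of tokens given to those calls.

On list $k$, the run is identical until a medium call finishes. The conditional probability of stopping within $M$ tokens is therefore at most $\frac kN\#\{i:d_i\ge k+1\}$. Averaging over $k$ with weights $1/(kH)$ gives at most $\sum_id_i/(NH)\le1/4$.

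After averaging over the fixed choices, some list $k$ has $T_\pi>NH/4$ with probability at least $3/4$. On that list, $T_\pi\ge\frac{H}{64q}\mathrm{OPT}_s$ with probability at least $1/2$. Finally, $2q\le s+3$ and $H\ge\log(B/(s+3))$. ∎

### B.5 Removing the Spare Votes

Write $v(y)$ for the count of $y$ in the full list. For iid calls, Chebyshev's inequality summed over answers gives

$$
\Pr\big(\exists y:\ |v(y)-Bp_y|\ge tB\big)\le\frac1{t^2B}.
\tag{9}
$$

**Lemma B.4 (Spare votes are free).** *For iid calls with $\max_{y\in\mathcal U}p_y\ge\beta$ and every $c>0$,*

$$
\Pr\big(V_{-\sigma}\le c,\ V_\sigma>(1+\varepsilon)^2c\big)\le C\Big(\frac J\beta\Big)^{3/2}\frac{\sigma}{\varepsilon\sqrt B}.
$$

*Proof.* Put $\theta=\beta/(8J)$ and $c_1=(1+\varepsilon)c$. We may assume that the bound is below one, and hence, for large $C$, that $\sigma/\varepsilon\le\theta B/100$.

Consider the at most $2J/\beta$ pairs of an answer $w$ with $p_w\ge\beta/2$ and a ray $j$. Let $u_{w,j}$ be the first node on the ray for which

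$$
E_{w,j}=\{Y=w\text{ and the path ends on ray }j\text{ at or before }u_{w,j}\}
$$

has probability at least $\theta$. The responses that vote for $w$ and end on the ray strictly before $u_{w,j}$ have probability at most $\theta$. If no such node exists, this statement applies to the whole ray.

By Chebyshev's inequality and (9), outside an event of probability $O(J^2/(\beta^2B))$, two facts hold:

- For each pair, at most $3\theta B/2$ calls vote for $w$ and end on the ray strictly before $u_{w,j}$.
- Every answer satisfies $|v(y)-Bp_y|\le\beta B/8$.

*Step 1: rescale, or find a saturated path.* Assume these facts. Suppose that $\bar c(x)\le c$ and $\bar G_{w,a}(x)\ge B-\sigma$ for all $a\ne w$. Then $v(w)\ge\max_yv(y)-\sigma\ge7\beta B/8-\sigma$, so $p_w\ge\beta/2$.

Let $e_i$ be the last node of call $i$, and put $f=\sum_{i:Y_i=w}x_{e_i}/B$. Calls that do not vote for $w$ have gain at most one. Hence $B-\sigma\le B-v(w)+2f$, which gives $f\ge7\beta B/16-\sigma$.

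Let $x'=\min\{B,(1+\varepsilon)x\}$ and $\mathcal S=\{u:x'_u=B\}$. If the calls ending outside $\mathcal S$ contribute at least $\sigma/\varepsilon$ to $f$, then rescaling raises every gain by at least $2\sigma$. In that case $V_\sigma\le c_1$.

Otherwise, at least $\beta B/4$ calls vote for $w$ and end in $\mathcal S$. At least $2\theta B$ of them end on one ray $j$. By the first fact, $u_{w,j}$ exists and at least $\theta B/2$ of these calls end at or after it. Thus $u_{w,j}\in\mathcal S$. Moreover, since $\bar c(x')\le c_1$, the number $t$ of nodes on the path to $u_{w,j}$ satisfies

$$
t\le\frac{2c_1}{\theta B}.
\tag{10}
$$

Condition (10) is deterministic. Fix a pair $(w,j)$ that satisfies it. Let $\mathcal A(z,s)$ be the event that some plan with $x_{u_{w,j}}=B$ has $\bar c(x)\le z$ and $\bar G_{w,a}(x)\ge B+s$ for all $a\ne w$. It remains to bound the probability of

$$
\mathcal A(c_1,-\sigma)\setminus\mathcal A\big((1+\varepsilon)c_1,\sigma\big).
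\tag{11}
$$

*Step 2: replace a few responses.* Let $k=\lceil3\sigma\rceil$. Replace the responses at $k$ uniformly chosen positions by independent draws from $P(\cdot\mid E_{w,j})$. Put $q=P(E_{w,j})\ge\theta$.

If $K$ and $K'$ are independent uniform $k$-subsets of the positions, the likelihood ratio of the modified list to an iid list has second moment

$$
\mathbb E\,q^{-|K\cap K'|}\le\Big(1+\frac{k}{qB}\Big)^k\le e^{k^2/(\theta B)}.
$$

The first inequality is Hoeffding's comparison. The total variation distance between the two lists is consequently at most $k/\sqrt{\theta B}$.

Suppose that the original list lies in $\mathcal A(z,-\sigma)$ with $z\ge c_1$. Choose a witnessing plan before choosing the positions. By (10), the replacement raises its nominal cost by at most $kt\le\lambda z$, where $\lambda=2k/(\theta B)$.

Each new response contributes exactly 2 to every nominal gain. The removed responses contribute at most $\frac kB\bar G_{w,a}(x)+k/4$ for all rivals, except with probability $(B+1)e^{-k/32}\le B^{-2}$. This uses Hoeffding's inequality and the fact that at most $B+1$ rivals give distinct gains on the list. The new gains are then at least

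$$
\Big(1-\frac kB\Big)(B-\sigma)+2k-\frac k4\ge B+\sigma.
$$

Therefore

$$
\Pr\mathcal A\big((1+\lambda)z,\sigma\big)\ge\Pr\mathcal A(z,-\sigma)-\frac{k}{\sqrt{\theta B}}-B^{-2}.
\tag{12}
$$

*Step 3: choose a stable cost level.* Put $z_l=(1+\lambda)^lc_1$ for $0\le l\le N$, where $N=\lfloor\varepsilon/(2\lambda)\rfloor\ge1$. Then $z_N\le(1+\varepsilon)c_1$. For some $l<N$,

$$
\Pr\mathcal A(z_{l+1},-\sigma)-\Pr\mathcal A(z_l,-\sigma)\le1/N.
$$

The event (11) is contained in $\mathcal A(z_{l+1},-\sigma)\setminus\mathcal A(z_{l+1},\sigma)$, a difference of nested events. By (12), its probability is at most

$$
\frac1N+\frac{k}{\sqrt{\theta B}}+B^{-2}\le\frac{C\sigma}{\varepsilon\sqrt{\theta B}}.
$$

Sum over the pairs $(w,j)$. The exceptional probability $O(J^2/(\beta^2B))$ is absorbed in the result. ∎

*Proof of Theorem 4.1.* If $J>1$, then (9) and $m\ge2\varepsilon$ give a lead of at least $\varepsilon B$, except with probability $4/(\varepsilon^2B)$. Work on this event and on $\mathcal E$.

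If $\mathrm{OPT}_0\le c$, then $V_{-\sigma}\le(1+\varepsilon)c$ by Lemma B.2. Outside the event of Lemma B.4 at level $(1+\varepsilon)c$, it follows that $V_\sigma\le(1+\varepsilon)^3c$. Proposition B.3 then gives

$$
T_\varepsilon\le(1+16\varepsilon)(1+\varepsilon)^3c\le(1+25\varepsilon)c.
$$

By (1), the excluded events have total probability at most the last term of (2). Finally, $\Pr(\mathrm{OPT}_0>c)\le\Pr(T_\pi>c)$ by Proposition 2.1. ∎

### B.6 The Token Lock-Time Law

*Proof of Theorem 4.2.* Choose $t_0$ with $P(L>t_0)\le m/4$. The rule $z^0$ that allows $t_0$ tokens has every expected gain at least $1+m/2$ and cost at most $t_0$. Hence $c^\star(P)\le t_0$.

We show that $V_s/B\to c^\star(P)$ in probability whenever $|s|=o(B)$. With probability tending to one, only the modal answer can attain $V_s$. In that case $V_s/B$ is the value of (3) under the empirical law, with right-hand side $1+s/B$.

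Fix $\delta\in(0,m/12)$, and choose $t_1\ge t_0$ with $P(L>t_1)\le\delta$. The response space is countable, so the empirical law converges to $P$ in total variation. With probability tending to one, the following hold:

- Empirical and true gains differ by at most $\delta$, uniformly over $z$ and $a$.
- Empirical and true costs differ by at most $\delta$, uniformly over $z$ supported on the first $t_1$ tokens.
- $|s|/B\le\delta$.

Take a vector feasible for either program. Its true gains are at least $1-2\delta$. After truncation at $t_1$ tokens, they are at least $1-4\delta$. Mixing in $z^0$ with weight $12\delta/m$ raises them to at least $1+2\delta$, so the resulting vector is feasible for both programs. Its cost in the other program exceeds the original cost by at most $\delta+12\delta t_0/m$. Letting $\delta\downarrow0$ proves the claim.

For $\varepsilon=B^{-1/26}$ we have $\sigma=o(B)$, so both $V_\sigma/B$ and $V_{-\sigma}/B$ converge to $c^\star(P)$. Lemma B.2 and Proposition 2.1 give (ii). The lead is at least $\varepsilon B$ with probability tending to one, so Proposition B.3 gives the upper bound in (i). The lower bound in (i) is (ii) applied to our scheduler. ∎
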